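# A Direct Proof of the Composition Theorem for Differential Obliviousness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differential obliviousness (DO) asks that an algorithm's memory accesses be differentially private. Zhou, Shi, Chan, and Maimon introduced a neighbor-preserving variant, NPDO, and showed that its privacy parameters add when one algorithm is run on the output of another. Their proof builds a fractional matching between two executions, using maximum flows in countable networks. A shorter route, implicit in Sato's work on program logics, first recasts the definition in terms of test functions.

We prove the theorem straight from the definition, with one inclusion between level sets and one integral. The proof has no auxiliary lemma. It gives the best possible additive term, $\delta_1+\delta_2-\delta_1\delta_2$, and applies on arbitrary measurable spaces once neighbor sets are read through their measurable supersets. A small variation shows that NPDO with symmetric neighboring relations obeys the optimal $k$-fold composition bound of differential privacy.

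## 1 Introduction

An algorithm is *differentially oblivious* (DO), in the sense of Chan, Chung, Maggs, and Shi [CCMS19], if its memory access pattern, called its *view*, is differentially private. This guarantee says nothing about the output. If one DO algorithm feeds another, the second may therefore receive non-neighboring inputs in the two executions, and its own guarantee no longer applies.

**A notion that composes.** Zhou, Shi, Chan, and Maimon [ZSCM23] resolved this by constraining the view and the output together. Let $\mathsf{Exec}^{\mathsf M}(x)\in\mathcal V\times\mathcal Y$ be the view and output of $\mathsf M$ on input $x$. For $S\subseteq\mathcal V\times\mathcal Y$, let

$$\mathcal N(S):=\{(v,y') : (v,y)\in S\text{ for some }y\sim_{\mathcal Y}y'\}.$$

**Definition 1.1** (NPDO [ZSCM23]). An algorithm $\mathsf M:\mathcal X\to\mathcal Y$ is $(\epsilon,\delta)$-NPDO w.r.t. symmetric relations $\sim_{\mathcal X}$ and $\sim_{\mathcal Y}$ if, for all $x\sim_{\mathcal X}x'$ and all events $S$,

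$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\in S]\le e^{\epsilon}\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)]+\delta .$$

Their main theorem [ZSCM23, Theorem 3.6] concerns an $(\epsilon_1,\delta_1)$-NPDO algorithm $\mathsf M_1$ with countable view and output spaces, whose output relation is the input relation of $\mathsf M_2$. It has two parts.

- **C1.** Following $\mathsf M_1$ by an $(\epsilon_2,\delta_2)$-DO algorithm $\mathsf M_2$ gives an $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-DO algorithm.
- **C2.** Following $\mathsf M_1$ by an $(\epsilon_2,\delta_2)$-NPDO algorithm $\mathsf M_2$ gives an $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-NPDO algorithm.

**Earlier proofs first change the definition.** We know of two routes to this theorem. Each begins with an equivalence between Definition 1.1 and some other condition.

- *Matchings.* Zhou et al. show that the definition yields a fractional matching between the two executions of $\mathsf M_1$. They use augmenting paths and the existence of maximum flows in countable networks. Barthe et al. [BEH+17] had proved a corresponding equivalence for approximate couplings, also by flows. Later work on NPDO uses the related notion of refinement pairs [ZZCS24, CX24, Cha26].

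- *Test functions.* The inequality in Definition 1.1 is an instance of Sato's witness-free relational lifting. His composition law [Sat16, Proposition 2.2], once translated, gives C1 and C2 even on uncountable spaces. This is the closest earlier work and the simplest earlier proof we know. It first characterizes the lifting by integrals of pairs of $[0,1]$-valued functions. The proof of that step is omitted there, with a pointer to Katsumata and Sato [KS15]. It then truncates two functions so that they form an admissible pair, and applies the characterization to distributions over distributions.

This leaves a question:

*Can the composition theorem be read off from the definition of NPDO itself?*

### 1.1 Main Contribution: Composition Straight from the Definition

We give such a proof, of a slightly stronger statement.

**Theorem 1.2** (Composition theorem). *C1 and C2 hold with $\delta_1+\delta_2-\delta_1\delta_2$ in place of $\delta_1+\delta_2$. Under the measurability conventions of Section 2, no space needs to be countable.*

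**Idea of the proof.** Fix an event about the composed execution. Score each outcome of $\mathsf M_1$ by the probability that it leads to this event. The guarantee of $\mathsf M_2$ controls the neighbors of the outcomes that score above a threshold. We apply the guarantee of $\mathsf M_1$ to that set of outcomes and integrate over the threshold.

**Comparison with earlier proofs.** The proof uses no matching, flow or limiting argument. It also dispenses with Sato's characterization, both of his truncations, and the distributions over distributions. Apart from conditioning on the first stage, its only tool is the formula $\mathbb E[W]=\int_0^\infty\Pr[W>t]\,dt$.

Integration over level sets is classical. It is the usual argument for stochastic dominance and for rounding fractional vertex covers of bipartite graphs, and it can also prove Sato's characterization. Our proof is thus a streamlining of his route and does not rest on a new principle. The saving comes from integrating in the composition problem itself, starting at level $\delta_2$. The limits of integration then do the work of the truncations and yield the sharp additive term.

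### 1.2 Additional Result: Optimal $k$-Fold Composition

Since the proof invokes $\mathsf M_1$ separately at each threshold, different thresholds can use different privacy parameters. This gives the exact privacy loss of a pipeline of any length.

Given $\epsilon_i\ge0$ and $\delta_i\in[0,1]$, put $\theta_i:=e^{\epsilon_i}/(1+e^{\epsilon_i})$. Let $L_1,L_2,\dots$ be independent, where $L_i$ is $\epsilon_i$ with probability $\theta_i$ and $-\epsilon_i$ otherwise. For real $\epsilon$, define

$$d_k(\epsilon):=1-\prod_{i=1}^k(1-\delta_i)\cdot\mathbb E\left[\min\{1,e^{\epsilon-L_1-\dots-L_k}\}\right].$$

**Theorem 1.3** (Optimal composition). *In the model of Section 2, let $\mathsf M_i:\mathcal X_{i-1}\to\mathcal X_i$ be $(\epsilon_i,\delta_i)$-NPDO w.r.t. symmetric relations $\sim_{i-1}$ and $\sim_i$, for $i=1,\dots,k$. Then $\mathsf M_k\circ\dots\circ\mathsf M_1$ is $(\epsilon,d_k(\epsilon))$-NPDO for every $\epsilon\ge0$. No smaller additive term is valid for all such algorithms.*

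For ordinary differential privacy, this bound is due to Kairouz, Oh, and Viswanath [KOV15] and to Murtagh and Vadhan [MV16]. A recursive form appears in [CJS24]. Advanced composition for NPDO is due to Zhou, Zhao, Chan, and Shi [ZZCS24], who reduce it to differential privacy through refinement pairs. Our contribution here is a direct proof, which needs no such pairs and no composition theorem for differential privacy. Theorem 1.2 does not depend on it.

## 2 Model and Preliminaries

### 2.1 Model of Computation

An algorithm $\mathsf M:\mathcal X\to\mathcal Y$ with view space $\mathcal V$ assigns to each input $x$ a random pair $\mathsf{Exec}^{\mathsf M}(x)\in\mathcal V\times\mathcal Y$. Its first coordinate is $\mathsf{View}^{\mathsf M}(x)$. Formally, $\mathsf{Exec}^{\mathsf M}$ is a probability kernel between measurable spaces, and an *event* is a measurable set. On a countable space every subset is an event.

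The composition $\mathsf M_2\circ\mathsf M_1$ draws $(v_1,y)$ from $\mathsf{Exec}^{\mathsf M_1}(x)$ and then, with fresh coins, draws $(v_2,z)$ from $\mathsf{Exec}^{\mathsf M_2}(y)$. Its view is $(v_1,v_2)$ and its output is $z$.

### 2.2 Preliminaries

**Privacy notions.** Neighboring relations are symmetric. Unless stated otherwise, $\epsilon\ge0$ and $\delta\in[0,1]$. An algorithm $\mathsf M$ is $(\epsilon,\delta)$-DO if, for all $x\sim_{\mathcal X}x'$ and all events $T\subseteq\mathcal V$,

$$\Pr[\mathsf{View}^{\mathsf M}(x)\in T]\le e^\epsilon\Pr[\mathsf{View}^{\mathsf M}(x')\in T]+\delta .$$

On an uncountable space, $\mathcal N(S)$ need not be an event. Following Sato [Sat16], we read the inequality of Definition 1.1 as

$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\in S]\le e^{\epsilon}\Pr[\mathsf{Exec}^{\mathsf M}(x')\in S']+\delta\quad\text{for all events }S,S'\text{ with }\mathcal N(S)\subseteq S'. \tag{1}$$

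This is the same condition whenever neighbor sets of events are events, as Definition 1.1 presupposes.

**Notation.** For an event $S\subseteq\mathcal V_1\times\mathcal V_2\times\mathcal Z$ and $v\in\mathcal V_1$, we write $S_v:=\{(v_2,z):(v,v_2,z)\in S\}$. For a function $f$, we write $\{f>t\}$ for the set of points where $f$ exceeds $t$.

## 3 Proof of the Composition Theorem

We now state Theorem 1.2 in full and prove it.

**Theorem 3.1** (Main composition theorem). *Let $\mathsf M_1:\mathcal X\to\mathcal Y$ be $(\epsilon_1,\delta_1)$-NPDO w.r.t. $\sim_{\mathcal X}$ and $\sim_{\mathcal Y}$, and let $\mathsf M_2:\mathcal Y\to\mathcal Z$. Put $\epsilon:=\epsilon_1+\epsilon_2$ and $\delta:=\delta_1+\delta_2-\delta_1\delta_2$.*

1. *If $\mathsf M_2$ is $(\epsilon_2,\delta_2)$-DO w.r.t. $\sim_{\mathcal Y}$, then $\mathsf M_2\circ\mathsf M_1$ is $(\epsilon,\delta)$-DO w.r.t. $\sim_{\mathcal X}$.*
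2. *If $\mathsf M_2$ is $(\epsilon_2,\delta_2)$-NPDO w.r.t. $\sim_{\mathcal Y}$ and $\sim_{\mathcal Z}$, then $\mathsf M_2\circ\mathsf M_1$ is $(\epsilon,\delta)$-NPDO w.r.t. $\sim_{\mathcal X}$ and $\sim_{\mathcal Z}$.*

*Proof.* We prove part 2 first. Fix $x\sim_{\mathcal X}x'$ and events $S,S'$ of the composed execution with $\mathcal N(S)\subseteq S'$. Let $A:=\mathsf{Exec}^{\mathsf M_1}(x)$ and $B:=\mathsf{Exec}^{\mathsf M_1}(x')$, and define

$$p(v,y):=\Pr[\mathsf{Exec}^{\mathsf M_2}(y)\in S_v],\qquad q(v,y):=\Pr[\mathsf{Exec}^{\mathsf M_2}(y)\in S'_v].$$

The two probabilities compared in (1) are $\mathbb E[p(A)]$ and $\mathbb E[q(B)]$.

Since $\mathcal N(S_v)\subseteq S'_v$, the guarantee of $\mathsf M_2$ gives $p(v,y)\le e^{\epsilon_2}q(v,y')+\delta_2$ whenever $y\sim_{\mathcal Y}y'$. Hence, for every $t$,

$$\mathcal N(\{p>\delta_2+t\})\subseteq\{e^{\epsilon_2}q>t\}.$$

Applying the guarantee of $\mathsf M_1$ to these two events, we get

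$$
\begin{aligned}
\mathbb E[p(A)]
&\le\delta_2+\int_0^{1-\delta_2}\Pr[p(A)>\delta_2+t]\,dt\\
&\le\delta_2+\int_0^{1-\delta_2}\Big(e^{\epsilon_1}\Pr[e^{\epsilon_2}q(B)>t]+\delta_1\Big)\,dt\\
&\le\delta_2+e^{\epsilon_1+\epsilon_2}\,\mathbb E[q(B)]+(1-\delta_2)\delta_1 .
\end{aligned}
$$

The first and last steps use $\mathbb E[W]=\int_0^\infty\Pr[W>t]\,dt$, for $W=p(A)\in[0,1]$ and $W=e^{\epsilon_2}q(B)\ge0$ respectively. This proves part 2.

For part 1, replace the output of $\mathsf M_2$ by a constant that neighbors itself. No view changes, and NPDO becomes DO for both $\mathsf M_2$ and $\mathsf M_2\circ\mathsf M_1$, so part 2 applies. □

## 4 Application: Optimal $k$-Fold Composition

In this section we allow a negative $\epsilon$ in (1). The parameters $\epsilon_i$ of the individual stages remain non-negative. The following lemma adds one stage to a pipeline.

**Lemma 4.1.** *Let $\mathsf M_1$ be $(\epsilon,d(\epsilon))$-NPDO for every real $\epsilon$, and let $\mathsf M_2$ be $(\epsilon_2,\delta_2)$-NPDO, with relations as in Theorem 3.1. Then, for every real $\epsilon$, the composition $\mathsf M_2\circ\mathsf M_1$ is*

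$$\big(\epsilon,\ \delta_2+(1-\delta_2)\,\mathbb E[d(\epsilon-L_2)]\big)\text{-NPDO}.$$

*Proof.* Keep the notation of the previous proof, and let $y\sim_{\mathcal Y}y'$. By symmetry of $\sim_{\mathcal Z}$, no point outside $S'_v$ has a neighbor in $S_v$. So the guarantee of $\mathsf M_2$ also applies to the complements of these events, with $y$ and $y'$ exchanged:

$$1-q(v,y')\le e^{\epsilon_2}\big(1-p(v,y)\big)+\delta_2 .$$

Together with $p(v,y)\le e^{\epsilon_2}q(v,y')+\delta_2$, this says that $q(v,y')\ge G(p(v,y))$, where

$$G(t):=\max\big\{e^{-\epsilon_2}(t-\delta_2),\ 1-\delta_2-e^{\epsilon_2}(1-t)\big\}.$$

The two lines meet at $\tau:=\delta_2+(1-\delta_2)\theta_2$. Put $\ell(t):=\epsilon_2$ for $t\le\tau$ and $\ell(t):=-\epsilon_2$ for $t>\tau$. Then $G(\delta_2)=0$, and $G'(t)=e^{-\ell(t)}$ for $t\ne\tau$.

As $G$ is strictly increasing, $\mathcal N(\{p>t\})\subseteq\{q>G(t)\}$. We apply the guarantee of $\mathsf M_1$ to these events with parameter $\epsilon-\ell(t)$:

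$$
\begin{aligned}
\mathbb E[p(A)]
&\le\delta_2+\int_{\delta_2}^1\Pr[p(A)>t]\,dt\\
&\le\delta_2+e^\epsilon\int_{\delta_2}^1\Pr[q(B)>G(t)]\,G'(t)\,dt+\int_{\delta_2}^1 d(\epsilon-\ell(t))\,dt .
\end{aligned}
$$

In the last line, the first integral is at most $\mathbb E[q(B)]$, by the substitution $u=G(t)$. The second equals $(1-\delta_2)\,\mathbb E[d(\epsilon-L_2)]$, because $\tau$ divides $[\delta_2,1]$ in the ratio $\theta_2:(1-\theta_2)$. □

*Proof of Theorem 1.3.* We prove the upper bound for all real $\epsilon$, by induction on $k$. For $k=0$, the pipeline is the identity with a constant view. If its execution on $x$ lies in $S$, then its execution on $x'$ lies in $S'$. Thus (1) holds with additive term $1-\min\{1,e^\epsilon\}=d_0(\epsilon)$. The inductive step is Lemma 4.1, since

$$d_k(\epsilon)=\delta_k+(1-\delta_k)\,\mathbb E[d_{k-1}(\epsilon-L_k)].$$

For optimality we use the randomized response mechanism of [KOV15]. Let each $\mathcal X_i$ be $\{0,1\}$, with all pairs neighboring, and let $\mathsf M_i$ output its input $b$. With probability $\delta_i$, its view is $(\mathsf{reveal},b)$. Otherwise its view is a single bit, which equals $b$ with probability $\theta_i$. This algorithm is $(\epsilon_i,\delta_i)$-DO. It is NPDO with the same parameters, because $\mathcal N(S)$ contains every pair whose view occurs in $S$.

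Let $P_b$ be the law of the composed view on input $b$, and let $T:=\{v:P_0(v)>e^\epsilon P_1(v)\}$. If the composition is $(\epsilon,\delta)$-NPDO, then (1) with $S=S'=T\times\{0,1\}$ gives

$$\delta\ge P_0(T)-e^\epsilon P_1(T)=1-\sum_v\min\{P_0(v),e^\epsilon P_1(v)\}.$$

Views containing $\mathsf{reveal}$ contribute nothing to the sum. The other views have total $P_0$-mass $\prod_i(1-\delta_i)$. If this mass is positive, then under $P_0$ conditioned on these views, $\ln(P_0(v)/P_1(v))$ is distributed as $L_1+\dots+L_k$. In either case the right-hand side equals $d_k(\epsilon)$. □

**Remark 4.2** (Sharpness of Theorem 3.1). Since $L_1+L_2\le\epsilon_1+\epsilon_2$, we have $d_2(\epsilon_1+\epsilon_2)=\delta_1+\delta_2-\delta_1\delta_2$. The event used in the lower bound depends only on the view. Hence the additive term cannot be reduced in either part of Theorem 3.1.

## A Discussion: Uncountable Spaces

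Zhou et al. ask whether their countability assumption can be dropped. Under reading (1) it can, by Theorem 3.1. With additive term $\delta_1+\delta_2$, this also follows from [Sat16].

The approach they suggest rests on a conjectured strong duality between matchings and vertex covers on measure spaces [ZSCM23, Conjecture C.3]. There a matching is a density with respect to the product measure, and in that form the conjecture is false. Take Lebesgue measure on $[0,1]$ on both sides, unit capacities, and the diagonal as the edge set. Every matching has value $0$, since the diagonal is a null set. Every fractional cover $(\alpha,\beta)$ satisfies $\alpha(u)+\beta(u)\ge1$ for all $u$, and so costs at least $1$.

A matching proof on such spaces must therefore allow singular measures on the edge set. Chan [Cha26] develops a measure-theoretic theory of refinements for closed relations on Polish spaces. The proof in Section 3 constructs no joint distribution, so it needs no assumption of this kind.
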